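# Trading colorings for hops in graph neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLIP architecture of Dasoulas et al. runs a message passing neural network (MPNN) on $k$ random colorings of a graph and keeps the largest output. We determine how many hops this maximum is worth when node colors are independent. On graphs of bounded degree, any network of fixed depth can be extended to depth $O(\log(k/\delta))$ so that, from a *single* coloring, it returns with probability $1-\delta$ a value between the maximum over $k$ colorings and the maximum over all colorings. There is no approximation error, and the depth does not depend on the graph size, the palette or the weights. This depth is optimal in both $k$ and $\delta$. For a fixed palette, each node only needs to store $O(\log(k/\delta))$ node records. For arbitrary degrees, we prove a similar exchange with an extra factor logarithmic in the graph size.

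## 1 Introduction

Random node colors are one of the simplest ways to increase the expressive power of MPNNs. Dasoulas et al. (2019) proposed to evaluate a network on several colorings and take a coefficient-wise maximum. Using all colorings gives an invariant but exponentially expensive model, $\infty$-CLIP. Using $k$ random ones gives its practical relaxation, $k$-CLIP. The parameter $k$ matters greatly in their experiments: accuracy on bipartiteness rises from 63% with one coloring to 99% with sixteen. Their paper ends by asking for quantitative results in terms of $k$ and the number of hops.

These two resources look very different. A hop is local, whereas choosing the best of $k$ colorings means comparing sums over the whole graph. Running the colorings in parallel channels multiplies the width by $k$ and still requires this global comparison. A node does not know which value it has to beat. Nor does it know whether the output is governed by many small contributions or by a few constraints that must all hold exactly.

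We show that hops can nevertheless replace the maximum, at an exponential exchange rate. Our results are the following:

1. On graphs of bounded degree, depth $O(\log(k/\delta))$ and one coloring match $k$ colorings with probability $1-\delta$, uniformly in the graph size (Theorem 2).
2. Depth $\Omega(T\log(k/\delta))$ is necessary, where $T$ is the original depth (Theorem 1).
3. On arbitrary graphs with at most $n_{\max}$ nodes, depth $O(T\varepsilon^{-1}\log n_{\max})$ raises every success probability $p$ to at least $p^\varepsilon$ (Theorem 3).
4. For a fixed palette, the first result holds with node states of logarithmic size in $k$ (Theorem 4).

Section 2 discusses earlier work. Section 3 defines the problem and describes how a good coloring differs from a typical one. Section 4 gives the lower bound, Section 5 the algorithms, and Section 6 two applications. Complete proofs are in the appendices.

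## 2 Related works

Symmetry breaking by labels or random features was developed by Murphy et al. (2019), Dasoulas et al. (2019), Sato et al. (2021) and Abboud et al. (2021). Gonon et al. (2026) give approximation rates. The closest work on the number of colorings is that of Nerem et al. (2026). They prove strict hierarchies in the number of colors and of trials, and exhibit graphs on which colors are exponentially more effective than trials. Their approximation theory centers on averaged outputs. We study the maximum and give a transformation that applies to every network. It uses auxiliary random numbers, so it does not conflict with their hierarchy for a fixed palette.

MPNNs with identifiers can simulate local distributed algorithms (Loukas, 2020), and three lines of work in that area are relevant.

1. *Network decompositions* (Linial and Saks, 1993; Miller et al., 2013) give $(1+\varepsilon)$-approximations of packing and covering problems in polylogarithmically many rounds (Ghaffari et al., 2017). We need an exact inequality for arbitrary signed objectives.
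2. *Amplification* is delicate for local algorithms, since they cannot compare independent runs. Kawarabayashi et al. (2020) prove a lower bound of this kind for independent sets. Fu and Yin (2023) remove locally detectable failures with an overhead polylogarithmic in the graph size and the inverse success probability, and they also preserve the conditional output distribution. We do not preserve that distribution, but we allow success to be a condition on a global sum, and on bounded-degree graphs our overhead is independent of the size.
3. *Local certification* studies trade-offs between certificate length and radius (Göös and Suomela, 2016; Feuilloley et al., 2021). There the certificate is supplied by a prover, whereas here it must be found.

Our proofs use the sequential coupling of Marton (1996), which yields the concentration inequalities of Talagrand (1995); see also Dembo (1997). They also use the inequality of Finner (1992) and Shearer's entropy argument (Chung et al., 1986). The main new ingredient is the selection rule of Section 5.1.

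## 3 Maxima over colorings via local gains

### 3.1 Notations and basic assumptions

Graphs are finite and undirected, and may carry node attributes. A *palette* is a probability space $(\Omega,\mu)$. A random coloring $x$ gives the nodes independent colors of law $\mu$, and we also write $\mu$ for the product measure. The original CLIP scheme instead permutes colors within classes of equal attributes. This is a global constraint, so we use independent colors, as in most later work.

A *score of depth* $T\ge1$ is a function

$$S(x)=\sum_{v\in V}f_v(x),$$

where $f_v$ is a measurable real function of the rooted ball of radius $T$ around $v$, with its attributes and colors. The same rule is used at all nodes of all graphs. Each coordinate of the sum readout of a $T$-layer MPNN is such a score. Conversely, given distinct identifiers, $T+1$ message passing layers with unrestricted update maps can collect the ball and evaluate $f_v$ (Loukas, 2020). Depth always refers to this radius. We make no boundedness or Lipschitz assumption.

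For independent colorings $x^1,\dots,x^k$ from a finite palette, let

$$M_k=\max_{i\le k}S(x^i),\qquad M_\infty=\max_x S(x).$$

The models $k$-CLIP and $\infty$-CLIP apply a final MLP to vectors of such maxima.

The *interaction graph* $H$ joins distinct nodes at distance at most $2T$ in the input graph $G$. We write $B(v,r)$ for balls and $N[U]$ for closed neighborhoods in $H$. We denote by $\mathbf{Graph}(T,d)$ the class of graphs, of all sizes, for which $|N[v]|\le d$ for every $v$. It contains all graphs of maximum degree $\Delta$ when $d=(\Delta+1)^{2T}$. Two node sets are *separated* if they are disjoint and no edge of $H$ joins them.

### 3.2 Replacing $k$ colorings by one

**Definition 1.** Let $S$ be a score on a finite palette. A score $S'$, possibly on another palette, is *sound* for $S$ if $S'\le M_\infty$ for every graph and coloring. It *$(k,\delta)$-matches* $S$ on $G$ if

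$$\mathbb P(S'\ge M_k)\ge1-\delta,$$

where $S'$ is evaluated on one coloring, independent of $x^1,\dots,x^k$.

When $M_k\le S'\le M_\infty$, the score $S'$ approximates $M_\infty$ at least as well as $M_k$ does. Our constructions also produce a coloring that attains the value.

**Definition 2.** In a *recoloring of depth* $R$, each node draws a color $x_v\sim\mu$ and some independent auxiliary real numbers. It then outputs a color $x'_v\in\Omega$ as a function of its ball of radius $R$ in $G$.

For any recoloring, $S(x')$ is a sound score of depth $R+T$. We always use one auxiliary uniform number as an identifier. Identifiers are almost surely distinct, and a node that sees two equal ones keeps its color.

### 3.3 Good colorings are close to typical ones

Fix a coloring $x$. The *gain* of a node set $U$ is

$$F(U)=\max\{S(y)-S(x):\ y=x\text{ outside }U\}.$$

The function $F$ is nonnegative and monotone, and $F(\emptyset)=0$. No term $f_v$ depends on two separated sets, so

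$$F(U\cup U')=F(U)+F(U')\quad\text{if $U$ and $U'$ are separated.}\tag{1}$$

Given an integer $m\ge1$, we measure the available gain in two ways. The *concentrated gain* is

$$\Phi=\max_{|Q|\le m}F(Q).$$

Next, let $g_v=F(\{v\})$, and let $g^*$ be the $(2dm)$-th largest of these numbers, or $0$ if there are fewer than $2dm$ nodes. The *diffuse gain* is

$$\Gamma=\sum_v\hat g_v,\qquad \hat g_v=\min(g_v,g^*).$$

Note that $\Gamma\ge 2dm\,g^*$. These two quantities account for every value that a random coloring has a reasonable chance of reaching.

**Proposition 1.** *Let $S$ be a score of depth $T$ on a finite palette, and let $G\in\mathbf{Graph}(T,d)$. Let $p,\delta\in(0,1/2]$, $\Lambda=\ln\frac1{p\delta}$ and $m=\lceil500d\Lambda\rceil$. If $\mathbb P(S\ge t)\ge p$, then with probability at least $1-\delta$ over $x$,*

$$t\le S(x)+\Phi+\frac{\Gamma}{8d}.\tag{2}$$

The proof couples $x$ with a coloring of score at least $t$. The two may differ at many nodes, but in expectation only $O(d\Lambda)$ of these are adjacent to another disagreement. The isolated disagreements contribute additively (see Appendix A).

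## 4 Limitations of shallow networks

We first show that a shallow network can only certify the parity of a cycle with exponentially small probability.

**Proposition 2.** *Let $n\ge4$ be even, and let $S'$ be a score of depth $R\ge1$ on any palette. Suppose that $S'<t$ for all colorings of the cycles $C_{n-1}$ and $C_{n+1}$. Then, on $C_n$,*

$$\mathbb P(S'\ge t)\le2^{-\lfloor n/(4R+1)\rfloor}.$$

On the other hand, $T$ layers certify that $C_n$ is bipartite with probability $2^{-O(n/T)}$. Comparing the two rates gives the lower bound (see Appendix B).

**Theorem 1.** *For every $T\ge1$ there is a $T$-layer MPNN score $S$, with at most three colors, that has the following property for all $k\ge1$ and $\delta\in(0,1/3]$. Any score that is sound for $S$ and $(k,\delta)$-matches $S$ on all cycles has depth at least*

$$\frac T4\Big(\log_6\frac k\delta-4\Big).$$

This bound holds for all sound scores, whether or not they come from a recoloring.

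## 5 Extending MPNNs by local recoloring

By Proposition 1, it is enough to collect all of $\Phi$ and a fraction of $\Gamma$. A random independent set takes care of $\Gamma$. The difficulty lies in $\Phi$: the optimal set may be scattered across the graph, and cutting one of its components may destroy all of that component's value.

### 5.1 Levels to select nodes

For a node $v$ and an integer $1\le j\le m$, define the *level*

$$h(v,j)=\frac2j\ \min_{A\subseteq V,\ |A|\le j/2}\Big(F\big(B(v,6j)\cup A\big)-F(A)\Big).\tag{3}$$

A ball has a high level if it adds a large gain to *every* small set. Order the pairs $(v,j)$ by decreasing level, breaking ties by identifier and then by $j$. For a pair $\pi$, let $U_\pi$ be the union of the balls $B(v,6j)$ of all pairs up to and including $\pi$.

A *cluster* of a node set $U$ is a maximal subset whose nodes are linked by chains in $U$ with steps of $H$-distance at most $2$. A pair $\pi=(v,j)$ is *accepted* if the cluster of $v$ in $U_\pi$ is contained in $B(v,260m)$. Let $W$ be the union of the balls of the accepted pairs.

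**Proposition 3.** *For every graph, every coloring and every $m\ge1$:*

*(i) membership of a node in $W$ is determined within $H$-distance $O(m)$;*

*(ii) every cluster of $W$ has diameter at most $520m$ in $H$;*

*(iii) there is a set $Z\subseteq W$ with $|Z|\le m$ and $F(Z)+F(W)\ge2\Phi$.*

In particular $F(W)\ge\Phi$. A deterministic rule of radius $O(m)$ in $H$ thus does at least as well as the best modification of any $m$ nodes, whatever the size and the degrees of the graph.

The proof considers the level $\lambda$ of the first rejected pair. The balls of higher level capture $\Phi$ up to a loss of $\lambda m$. The rejection itself exhibits a long chain of accepted balls, which repays this loss twice (see Appendix C).

### 5.2 The ReCLIP algorithm

Given $S$, $d$, $p$ and $\delta$, choose $m$ as in Proposition 1. The algorithm, which we call ReCLIP, has four steps.

1. **Initialization:** Each node draws a color $x_v$, an identifier, and an independent uniform priority.
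2. **Selection:** The nodes compute $W$. They also compute the set $I$ of nodes $v$ that have the smallest priority in $N[v]$. This set is independent in $H$.
3. **Recoloring:** Each connected component of $W\cup I$ in $H$ takes the colors that maximize $S$ when all other nodes keep their colors in $x$. Identifiers break ties. Call the resulting coloring $x'$.
4. **Readout:** The original network is evaluated on $x'$.

By (1), we have $S(x')=S(x)+F(W\cup I)$. The algorithm uses neither the graph size nor a target value.

### 5.3 Exchange theorem

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $S$ be a score of depth $T$ on a finite palette, and let $p,\delta\in(0,1/2]$. Then ReCLIP is a recoloring of depth at most $CTd\ln\frac1{p\delta}$. For every $G\in\mathbf{Graph}(T,d)$ and every real $t$,*

$$\mathbb P\big(S(x)\ge t\big)\ge p\quad\Longrightarrow\quad\mathbb P\big(S(x')\ge t\big)\ge1-2\delta.$$

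The proof combines Propositions 1 and 3 (see Appendix D). It has the following consequence for CLIP.

**Corollary 1.** *Consider a $k$-CLIP network with independent colors from a finite palette, depth $T$ and $s$ readout coordinates. For every $\delta\in(0,1)$, there is a network with one coloring, $s$ readout coordinates and depth*

$$O\big(Td\log(3ks/\delta)\big)$$

*with the following property. On every graph of $\mathbf{Graph}(T,d)$, with probability at least $1-\delta$, each of its coordinates lies between the corresponding $M_k$ and $M_\infty$.*

*Proof.* Apply Theorem 2 to each coordinate, with failure parameter $\delta'=\delta/(3s)$ and $p=\delta'/k$. Let $t$ be the largest value of $S$ with $\mathbb P(S\ge t)\ge p$. Then $\mathbb P(S>t)<p$, so $\mathbb P(M_k>t)\le\delta'$. Hence $M_k\le t\le S(x')\le M_\infty$ except with probability $3\delta'$. A union bound over the coordinates concludes. ∎

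By Theorem 1 and Corollary 1, **for fixed $T$ and fixed maximum degree $\Delta\ge2$, the worst-case depth needed to replace $k$ colorings by one is $\Theta(\log(k/\delta))$.**

Since $d$ can be exponential in $T$, we also give a bound that does not involve it.

**Theorem 3.** *Let $S$ be a score of depth $T$ on a finite palette, let $n_{\max}\ge2$, and let $\varepsilon\in(0,1]$. There is a recoloring of depth $O(T\varepsilon^{-1}\log n_{\max})$ such that, on every graph with at most $n_{\max}$ nodes and for every $t$,*

$$\mathbb P\big(S(x')\ge t\big)\ge\mathbb P\big(S(x)\ge t\big)^{\varepsilon}.$$

The proof freezes the boundary of a random decomposition and applies an entropy inequality (see Appendix E).

To compare with $k\ge3$ colorings, take $\varepsilon=\delta/\ln k$ and put $p=\mathbb P(S\ge t)$. Then $p^\varepsilon=k^{-\varepsilon}(kp)^\varepsilon\ge(1-\delta)\min(1,kp)$. Depth $O(T\delta^{-1}\log k\log n_{\max})$ therefore gives

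$$\mathbb P\big(S(x')\ge t\big)\ge(1-\delta)\,\mathbb P(M_k\ge t)\quad\text{for all }t.$$

### 5.4 Computational complexity

ReCLIP collects whole balls, so its node states can be large. For a fixed palette, a simpler selection rule avoids this. The *record* of a node is its ball of radius $2T$ in $G$, with the attributes, colors and auxiliary numbers of its at most $d$ nodes.

**Theorem 4.** *Fix $T$, $d$ and a finite palette. The guarantee of Theorem 2 is achieved by a message passing procedure with $O(\log\frac1{p\delta})$ layers in which each node stores $O(\log\frac1{p\delta})$ records. The constants depend only on $T$, $d$ and the palette.*

With $p$ of order $\delta/k$, each edge carries $O(\log^2(k/\delta))$ records in total, instead of the messages of $k$ separate runs. The proof is in Appendix F.

**Remark 1.** The saving concerns colorings and communication. The recoloring step is an exhaustive search, which in Theorem 4 examines $(k/\delta)^{O(1)}$ assignments per component. We claim no saving in arithmetic operations, and we have not optimized the constants.

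## 6 Applications

### 6.1 Graph property testing

Call a network a *certifying test* for a property if it accepts when $M_k\ge t$, for a fixed threshold $t$, and never accepts a graph without the property. For bipartiteness, one example takes $S$ to be minus the number of monochromatic edges in a uniform two-coloring, with $t=0$. One coloring succeeds with probability at least $2^{-n}$ on any bipartite graph with at most $n$ nodes.

For $2\le k\le2^n$, apply Theorem 3 with $\varepsilon=(\log_2k)/n$. This gives a certifying test with $k$ colorings and depth $O(n\log n/\log k)$ that accepts every such graph with probability at least $1-1/e$. The same argument applies to every property with locally checkable certificates of constant length.

Conversely, by Proposition 2, a certifying test of depth $R$ that accepts the even cycle $C_n$ with probability $1/2$ needs $k\ge2^{\lfloor n/(4R+1)\rfloor-1}$. Up to a factor $\log n$, certifying bipartiteness is therefore possible exactly when

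$$\text{depth}\times\log(\text{number of colorings})\gtrsim n.$$

### 6.2 Amplification of distributed algorithms

Consider a constant-round randomized algorithm on graphs of bounded degree, using finitely many coins per node. Suppose its objective is a sum of local terms, such as the weight of a cut, a matching or an independent set. The objective is then a score, with the coins as colors.

Theorem 2 turns success probability $p$ into $1-2\delta$ in $O(\log\frac1{p\delta})$ rounds, for every target value and with no loss in the objective. The result is the output of the original algorithm on some coins, so any feasibility guarantee that holds for all coins is preserved.

## 7 Conclusion

On bounded-degree graphs, the maximum over $k$ independent colorings can be replaced by $\Theta(\log k)$ hops, for every network of fixed depth and uniformly in the graph size. The dependence on the degree remains open. Our upper bounds exceed the lower bound $\Omega(T\log k)$ by a factor $d$ or $\log n_{\max}$, and we do not know whether either factor is needed. It would also be useful to know whether recoloring rules of this kind can be learned.

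## A Proof of the bound by concentrated and diffuse gains

We assume throughout that every color of a finite palette has positive probability. The first part of the next lemma is a form of Marton's inequality. The second part controls adjacent disagreements under the same coupling.

**Lemma 1.** *Let $G\in\mathbf{Graph}(T,d)$, and let $E,E'$ be sets of colorings with $\mu(E)\mu(E')\ge e^{-\Lambda}$. There is a coupling of $X\sim\mu(\cdot\mid E')$ and $Y\sim\mu(\cdot\mid E)$ such that $D=\{v:X_v\ne Y_v\}$ satisfies:*

*(i) for all nonnegative functions $w_v$,*

$$\mathbb E\sum_{v\in D}w_v(X)\le\Big(8\Lambda\ \mathbb E\sum_vw_v(X)^2\Big)^{1/2},$$

*and likewise with $Y$ in place of $X$;*

*(ii) the expected number of edges of $H$ inside $D$ is at most $4d\Lambda$.*

*Proof.* Order the nodes. Let $\alpha_v$ be the law of $X_v$ given $X_{<v}$, and let $\beta_v$ be the law of $Y_v$ given $Y_{<v}$. The chain rule for relative entropy gives

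$$\sum_v\mathbb E\big[\mathrm{KL}(\alpha_v\|\mu)+\mathrm{KL}(\beta_v\|\mu)\big]=\ln\frac1{\mu(E)\mu(E')}\le\Lambda.\tag{4}$$

Given $(X_{<v},Y_{<v})$, draw $(X_v,Y_v)$ from a maximal coupling of $\alpha_v$ and $\beta_v$. Thus both equal $c$ with probability $\min(\alpha_v(c),\beta_v(c))$.

The law of each coordinate of $X$, given the joint past, depends only on the past of $X$. Hence $X_{>v}$ is independent of $Y_{\le v}$ given $X_{\le v}$, and

$$r_v:=\mathbb P(v\in D\mid X,Y_{<v})=\Big(1-\frac{\beta_v(X_v)}{\alpha_v(X_v)}\Big)_+.$$

We use $1-z\le2(1-\sqrt z)$ and the standard bound $\sum_c(\sqrt{\alpha(c)}-\sqrt{\mu(c)})^2\le\mathrm{KL}(\alpha\|\mu)$. They give

$$\mathbb E[r_v^2\mid X_{<v},Y_{<v}]\le4\sum_c\Big(\sqrt{\alpha_v(c)}-\sqrt{\beta_v(c)}\Big)^2\le8\,\mathrm{KL}(\alpha_v\|\mu)+8\,\mathrm{KL}(\beta_v\|\mu).$$

By (4), $\mathbb E\sum_vr_v^2\le8\Lambda$. Since $\mathbb E\sum_{v\in D}w_v(X)=\mathbb E\sum_vr_vw_v(X)$, part (i) follows from Cauchy–Schwarz. The construction is symmetric in $X$ and $Y$.

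For (ii), let $\tau_v$ and $\tau'_v$ be the total variation distances from $\alpha_v$ and $\beta_v$ to $\mu$. They are functions of $X$ and of $Y$ respectively. By Pinsker's inequality and (4), both $\mathbb E\sum_v\tau_v^2$ and $\mathbb E\sum_v(\tau'_v)^2$ are at most $\Lambda/2$.

Given the joint past, $v$ lies in $D$ with probability at most $\tau_v+\tau'_v$. So, for $u<v$,

$$\mathbb P(u,v\in D)\le\mathbb E\big[\mathbf 1_{u\in D}(\tau_v+\tau'_v)\big].$$

Apply (i) with $w_u=\sum_{v\in N[u]}\tau_v$, for which $\sum_uw_u^2\le d^2\sum_v\tau_v^2$. Summed over the edges, the terms in $\tau$ contribute at most $(8\Lambda\cdot d^2\Lambda/2)^{1/2}=2d\Lambda$. The terms in $\tau'$ obey the same bound. ∎

**Proof of Proposition 1.** Let $E=\{S\ge t\}$, and let $E'$ be the set of colorings that violate (2). Suppose that $\mu(E')\ge\delta$, and take the coupling of Lemma 1. All gains below are computed at $X$.

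Let $P=\{v:g_v>g^*\}$, so that $|P|\le2dm$. Let $Q$ consist of the nodes of $D$ that lie in $P$ or have an $H$-neighbor in $D$. By Lemma 1,

$$\mathbb E|Q|\le8d\Lambda+\sqrt{8\Lambda\cdot2dm}.$$

Put $w_v=8d\,\hat g_v/\Gamma$, with $w_v=0$ if $\Gamma=0$. Since $\sum_v\hat g_v^2\le g^*\Gamma\le\Gamma^2/(2dm)$, we have $\sum_vw_v^2\le32d/m$. Therefore

$$\mathbb E\Big[\frac{|Q|}m+\sum_{v\in D}w_v\Big]\le\frac{8d\Lambda}m+4\sqrt{\frac{d\Lambda}m}+16\sqrt{\frac{d\Lambda}m}\le\frac8{500}+\frac{20}{\sqrt{500}}<1.$$

Hence some pair $(x,y)\in E'\times E$ has $|Q|\le m$ and $\sum_{v\in D}\hat g_v\le\Gamma/(8d)$. The nodes of $D\setminus Q$ are isolated in $D$ and satisfy $g_v=\hat g_v$. By (1),

$$t-S(x)\le F(D)=F(Q)+\sum_{v\in D\setminus Q}g_v\le\Phi+\frac\Gamma{8d}.$$

This contradicts $x\in E'$. ∎

## B Proofs of the lower bounds

**Proof of Proposition 2.** We use a cut-and-paste argument of the kind familiar from local certification. Let $b=\lfloor n/(4R+1)\rfloor$, and assume $b\ge1$, since otherwise there is nothing to prove. Balls of radius $R$ are then paths in all three cycles.

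Choose $b$ disjoint segments of $4R+1$ consecutive nodes in $C_n$. For $\sigma\in\{0,1\}^b$, place two *windows* of $2R$ nodes in each segment. The first starts the segment. In segment $i$, the second follows immediately if $\sigma_i=0$, and after one intermediate node if $\sigma_i=1$.

Let $P_\sigma(y)$ be the probability that $S'\ge t$ when the windows receive the list of colors $y$ and the other colors are random. The list $y$ has the same law for every $\sigma$, and $\mathbb E_yP_\sigma(y)=\mathbb P(S'\ge t)$. It therefore suffices to show that, for each $y$, at most one $P_\sigma(y)$ is positive.

Suppose that two are positive, for patterns with $\sigma_i=0$ and $\sigma'_i=1$. Take a colored cycle of score at least $t$ for each pattern. Remove the intermediate node of segment $i$ from the second cycle, and insert it between the corresponding windows of the first. This produces colorings of $C_{n-1}$ and $C_{n+1}$.

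Equivalently, we have exchanged the arcs between the midpoints of these two windows. The cycles agree on $R$ nodes on each side of both cuts, so the multiset of colored balls of radius $R$, taken over both cycles, is unchanged. The two new scores thus sum to at least $2t$, although each is less than $t$. ∎

**Proof of Theorem 1.** Give each of the colors $0$ and $1$ probability $1/(2T)$, and give the remaining probability to a blank color. Set $L_0(v)=\{x_v\}$ if $v$ is not blank, and $L_0(v)=\emptyset$ otherwise. With addition modulo $2$, the layers compute

$$L_{i+1}(v)=L_i(v)\cup\bigcup_{u\text{ adjacent to }v\text{ in }G}\big(L_i(u)+1\big).$$

Let $f_v=0$ if $L_{T-1}(v)\ne\emptyset$ and $|L_T(v)|=1$, and let $f_v=-1$ otherwise. If $S=0$, the elements of the sets $L_T(v)$ form a proper two-coloring. So $M_\infty\le-1$ on odd cycles.

Let $b$ be the largest even integer with $6^b\le k/(8\delta)$. Then $b>\log_6(k/\delta)-4$, and it suffices to prove that the depth $R$ is at least $n/4$, where $n=Tb$. Since $R\ge1$, we may assume $n>4$.

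Fix a proper two-coloring of $C_n$, and split the cycle into $b$ blocks of $T$ consecutive nodes. We have $S=0$ if every block has exactly one non-blank node and that node has its proper color. For each block, this has probability $\frac12(1-1/T)^{T-1}\ge1/6$. Hence

$$\mathbb P(M_k=0)\ge1-e^{-k6^{-b}}\ge1-e^{-8\delta}>2\delta.$$

If $n\ge4R+1$, then soundness and Proposition 2 give $\mathbb P(S'<0)\ge1/2$. By independence, $\mathbb P(S'<M_k)>\delta$, a contradiction. So $n\le4R$. ∎

## C Proof of the selection rule

In this appendix all distances are taken in $H$.

**Proof of Proposition 3.** *(i) Locality.* In (3), discard the nodes of $A$ that lie outside the connected component of $v$ in $B(v,6j)\cup A$. By (1), this does not change the difference. So it suffices to consider $A\subseteq B(v,7j)$, and $h(v,j)$ is determined within distance $O(m)$ of $v$.

A chain that leaves $B(v,260m)$ first does so inside $B(v,260m+2)$. Whether a node lies in $U_\pi$ depends only on $\pi$ and on the pairs centered within distance $6m$ of that node. Acceptance, and hence membership in $W$, is therefore determined within distance $O(m)$.

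*(ii) Diameter.* A cluster $K$ of $W$ is a union of balls of accepted pairs. Let $\pi=(v,j)$ be the last of these pairs. Then $K$ lies in the cluster of $v$ in $U_\pi$, and so in $B(v,260m)$.

*(iii) Gain.* If all pairs are accepted, then $W=V$, and any set $Z$ attaining $\Phi$ works. Otherwise, let $\pi^*$ be the first rejected pair, let $v^*$ be its center, and let $\lambda\ge0$ be its level. Among the sets of size at most $m$, choose $Z$ to maximize $F(Z)-\lambda|Z|$ and, subject to this, to have minimum size. Then

$$\Phi\le F(Z)+\lambda m.\tag{5}$$

**Step 1: $Z\subseteq W$.** Fix $z\in Z$. Let $j$ be the largest integer with $|Z\cap B(z,3j)|\ge j$. Then $1\le j\le m$ and $|Z\cap B(z,6j)|<2j$.

Let $A$ be any set with $|A|\le j/2$. Among the $3j$ spheres around $z$ of radii $3j+1,\dots,6j$, at least one avoids $Z\cup A$. It splits these sets into inner parts $Z_{\rm in},A_{\rm in}$ and outer parts $Z_{\rm out},A_{\rm out}$. Each inner part is separated from each outer part.

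Since $|Z_{\rm in}|\ge j>|A_{\rm in}|$, the set $A_{\rm in}\cup Z_{\rm out}$ is strictly smaller than $Z$. The choice of $Z$ and (1) give

$$F(Z_{\rm in})-F(A_{\rm in})>\lambda\big(|Z_{\rm in}|-|A_{\rm in}|\big)\ge\lambda j/2.$$

Consequently,

$$F\big(B(z,6j)\cup A\big)\ge F(Z_{\rm in})+F(A_{\rm out})>F(A)+\lambda j/2.$$

Thus $h(z,j)>\lambda$. The pair $(z,j)$ precedes $\pi^*$, so it is accepted and $z\in W$.

**Step 2: $F(W)\ge F(Z)+2\lambda m$.** Call $\rho(u)=\operatorname{dist}(v^*,u)$ the *height* of $u$; it is infinite outside the component of $v^*$. To each pair $(v,j)$ that precedes $\pi^*$ and has a center of finite height, assign the real interval

$$J(v,j)=[\rho(v)-7j,\ \rho(v)+7j].$$

All these pairs are accepted and have level at least $\lambda$.

Since $\pi^*$ is rejected, $U_{\pi^*}$ contains a chain, with steps of length at most $2$, from $v^*$ to a node of height greater than $260m$. Every real number in $(6m+1,260m]$ is therefore within $1$ of the height of some node of this chain. That node has height greater than $6m$, so it lies outside the ball of $\pi^*$ and inside the ball of an earlier pair. It follows that the intervals $J(v,j)$ cover $(6m+1,260m]$, which has length at least $253m$.

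By the Vitali covering lemma, some pairwise disjoint intervals $J_i=J(v_i,j_i)$ have total length at least $253m/3$. As $J_i$ has length $14j_i$, we get $\sum_ij_i\ge6m$. Discard each $J_i$ that contains the heights of more than $j_i/2$ nodes of $Z$. By disjointness, the discarded $j_i$ sum to at most $2m$. The remaining ones sum to at least $4m$.

For a remaining index $i$, the heights in $B_i=B(v_i,6j_i)$ lie in $[\rho(v_i)-6j_i,\ \rho(v_i)+6j_i]$. On each side of this range, $J_i$ contains $j_i$ further integers, and one of them is not the height of any node of $Z$. Let $A_i$ be the set of nodes of $Z$ with height strictly between these two integers. Then $|A_i|\le j_i/2$.

Heights of adjacent nodes differ by at most one. So the sets $A_i\cup B_i$ and the set $Z_0=Z\setminus\bigcup_iA_i$ are pairwise separated. By Step 1, they all lie in $W$. Using (1) and (3),

$$F(W)\ge F(Z_0)+\sum_iF(A_i\cup B_i)\ge F(Z_0)+\sum_i\Big(F(A_i)+\frac{\lambda j_i}2\Big)\ge F(Z)+2\lambda m.$$

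Adding $F(Z)$ to both sides and using (5) gives $F(Z)+F(W)\ge2\Phi$. ∎

## D Proof of the exchange theorem

We need a standard tail bound (see also Gavinsky et al., 2015).

**Lemma 2.** *Let $\zeta_v\in[0,1]$ be functions of independent random variables, each of which affects at most $d$ of the $\zeta_v$. Put $\bar\zeta=\mathbb E\sum_v\zeta_v$. Then*

$$\mathbb P\Big(\sum_v\zeta_v\le\bar\zeta/2\Big)\le e^{-\bar\zeta/(8d)}.$$

*Proof.* For nonnegative functions $\phi_v$ with this dependence structure, Finner's inequality states that $\mathbb E\prod_v\phi_v\le\prod_v(\mathbb E\phi_v^d)^{1/d}$. Take $\phi_v=e^{-\zeta_v/d}$, and use $e^{-z}\le1-(1-1/e)z$ on $[0,1]$. This gives $\mathbb Ee^{-\sum_v\zeta_v/d}\le e^{-(1-1/e)\bar\zeta/d}$. Markov's inequality concludes, since $1/2-1/e>1/8$. ∎

**Proof of Theorem 2.** Since $I$ is independent, a path in $W\cup I$ never has two consecutive nodes outside $W$. A component of $W\cup I$ is thus a single node or is contained in $N[K]$ for one cluster $K$ of $W$. By Proposition 3, its diameter is at most $520m+2$. Selection and recoloring are therefore determined within $H$-distance $O(m)$, which gives depth $O(Tm)=O(Td\Lambda)$.

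Condition on $x$ and on the identifiers. This fixes $W$ and the set $Z$ of Proposition 3. We claim that, with probability at least $1-\delta$ over the priorities,

$$\sum_{v\in I\setminus N[Z]}g_v\ge\frac\Gamma{4d}.\tag{6}$$

If $g^*=0$, then $\Gamma=0$ and this is clear. Otherwise,

$$\sum_{v\notin N[Z]}\hat g_v\ge\Gamma-dm\,g^*\ge\Gamma/2.$$

For $v\notin N[Z]$, put $\zeta_v=\mathbf 1_{v\in I}\,\hat g_v/g^*$. Each node lies in $I$ with probability at least $1/d$, so $\bar\zeta\ge\Gamma/(2dg^*)\ge m$. Each priority affects at most $d$ of the $\zeta_v$. By Lemma 2, (6) fails with probability at most $e^{-m/(8d)}\le\delta$.

When (6) holds, monotonicity and (1) give both

$$F(W\cup I)\ge F(W)\qquad\text{and}\qquad F(W\cup I)\ge F(Z)+\frac\Gamma{4d}.$$

Averaging these and applying Proposition 3(iii), we obtain

$$S(x')=S(x)+F(W\cup I)\ge S(x)+\Phi+\frac\Gamma{8d}.$$

By Proposition 1, the right-hand side is at least $t$ except with probability $\delta$. ∎

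## E Proof for graphs of arbitrary degree

We use the following fact from Miller et al. (2013). If the $\xi_u$ are independent exponential variables of rate $\eta$ and the $c_u$ are fixed reals, then the two largest values of $\xi_u-c_u$ differ by at most $2$ with probability at most $2\eta$.

**Proof of Theorem 3.** If $\varepsilon<1/n_{\max}$, the allowed depth lets each connected component maximize its score exactly. So assume $\varepsilon\ge1/n_{\max}$, and put

$$\eta=\varepsilon/4,\qquad r=\eta^{-1}\ln(2n_{\max}/\varepsilon)=O(\varepsilon^{-1}\log n_{\max}).$$

Each node $u$ draws an exponential variable $\xi_u$ of rate $\eta$. A node $v$ is *free* if one node of its connected component, its *center*, has a value $\min(\xi_u,r)-\operatorname{dist}_H(u,v)$ that exceeds all the others by more than $2$. Otherwise $v$ is *frozen*.

The largest value is nonnegative, so this rule only involves nodes within $H$-distance $r+2$. Adjacent free nodes have the same center. Each component of free nodes therefore lies in a ball of radius $r$. We recolor each such component optimally, which takes depth $O(Tr)$.

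The set $U$ of frozen nodes is independent of $x$, and

$$\mathbb P(v\in U)\le2\eta+n_{\max}e^{-\eta r}=\varepsilon.$$

Let $E=\{S\ge t\}$, and assume $p=\mu(E)>0$. Let $Y$ have law $\nu=\mu(\cdot\mid E)$. Order the nodes and set

$$\kappa_v=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_v\mid Y_{<v})\,\|\,\mu\big),\qquad\text{so that}\qquad\sum_v\kappa_v=\ln(1/p).$$

Fix $U$, and write $\nu_U$ and $\mu_U$ for the marginals on $U$. By convexity, conditioning on fewer coordinates can only decrease each expected divergence. The chain rule thus gives $\mathrm{KL}(\nu_U\|\mu_U)\le\sum_{v\in U}\kappa_v$.

By (1), $x'$ maximizes $S$ among the colorings that agree with $x$ on $U$. So $S(x')\ge t$ whenever $x_U$ lies in the support of $\nu_U$. By Jensen's inequality, this support has $\mu_U$-measure at least $e^{-\mathrm{KL}(\nu_U\|\mu_U)}$. Averaging over $U$ and applying Jensen's inequality again,

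$$\mathbb P\big(S(x')\ge t\big)\ge\exp\Big(-\sum_v\kappa_v\,\mathbb P(v\in U)\Big)\ge p^\varepsilon.\qquad∎$$

## F Proof for narrow networks

**Proof of Theorem 4.** Let $\mu_{\min}$ be the smallest probability of a color, and put

$$\Lambda=\ln\frac1{p\delta},\qquad\theta=\mu_{\min}^d/d,\qquad\ell=\lceil32d^2\Lambda/\theta^2\rceil.$$

Let $a_v$ be the maximum of $g_v$ over all colorings. This is the largest change in $S$ that recoloring $v$ can cause, and it is determined by the record of $v$. Rank the nodes by decreasing $a_v$, breaking ties by identifier. Run ReCLIP with

$$W=\{v:\ v\text{ is among the first }\ell\text{ nodes of }B(v,2\ell)\}.$$

*Resources.* A cluster of $W$ has at most $\ell$ nodes. Otherwise it would contain $\ell+1$ nodes at mutual distance at most $2\ell$, and the last-ranked of them would not be in $W$. Hence each component of $W\cup I$ has at most $d\ell$ nodes.

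To compute $W$, each node forwards the $\ell$ best-ranked records it knows, for $2\ell$ steps in $H$. This is correct because the first $\ell$ elements of a union are found among the first $\ell$ elements of its parts. Each component of $W\cup I$ then shares its records internally in at most $d\ell$ steps, and these records determine its optimal recoloring. One step in $H$ takes $2T$ layers, during which a node relays the lists of at most $d$ nodes. In total, the procedure uses $O(Td\ell)$ layers and $O(d^2\ell)$ records per node.

*Correctness.* Let $a^*$ be the $\ell$-th largest $a_v$, or $0$ if there are fewer than $\ell$ nodes. The set $P=\{v:a_v>a^*\}$ is contained in $W$. If $a^*=0$, then $S$ depends only on the colors in $P$, and $x'$ is optimal.

Otherwise, put $\hat a_v=\min(a_v,a^*)$ and $\Sigma=\sum_v\hat a_v$. Then $\Sigma\ge\ell a^*$ and $\sum_v\hat a_v^2\le\Sigma^2/\ell$. With probability at least $1-\delta$, there is a coloring $y$ with $S(y)\ge t$ whose set $D$ of disagreements with $x$ satisfies

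$$\sum_{v\in D}\hat a_v\le\Sigma\sqrt{8\Lambda/\ell}\le\frac{\theta\Sigma}{2d}.\tag{7}$$

Indeed, if the exceptional colorings had measure at least $\delta$, taking them as $E'$ in Lemma 1(i), with weights $\hat a_v$, would give a contradiction.

Next, $g_v$ depends only on the colors in $N[v]$. So the event $\{v\in I,\ g_v=a_v\}$ has probability at least $\theta$. Let $\zeta_v$ be its indicator multiplied by $\hat a_v/a^*$. Then $\bar\zeta\ge\theta\Sigma/a^*\ge\theta\ell$, and the color and priority of a node affect at most $d$ of the $\zeta_v$. By Lemma 2, except with probability $e^{-\theta\ell/(8d)}\le\delta$,

$$\sum_{v\in I}\min(g_v,a^*)\ge\theta\Sigma/2.\tag{8}$$

Assume (7) and (8), and let $Q=D\cap P$. Since $Q\subseteq W$, we have

$$F(W\cup I)\ge F(Q)+\sum_{v\in I\setminus N[Q]}g_v\ge F(Q)+\frac{\theta\Sigma}2-d|Q|a^*\ge F(Q)+\sum_{v\in D\setminus Q}a_v,$$

where the last step uses (7). Changing $x$ into $y$, first on $Q$ and then one node at a time, shows that the final expression is at least $S(y)-S(x)$. Hence $S(x')\ge t$ with probability at least $1-2\delta$. ∎
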